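# SHARP ERROR CONSTANTS FOR STABLE LOCAL BASES AND DENSITY ESTIMATORS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider systems of $N$ functions on the $d$-dimensional torus, at most $Q$ of which are nonzero at any point. We find their best $L^2$ approximation constant on a Sobolev ball of fixed order $s$, when first $N\to\infty$ and then $d\to\infty$. We assume that $Q$ grows faster than every power of $d$, and we impose a lower Riesz bound $1/\kappa$ with $4\le\kappa\le Q^{o(1)}$. The Kolmogorov width is attained asymptotically if and only if $\liminf Q^{1/d}\ge e/2$. For $Q=e^{o(d)}$ the squared error is larger by the factor $(d/(e^2\log Q))^s$, and two-sided Riesz bounds with $d^{C(s)}\le\kappa\le Q^{o(1)}$ cost a further factor $(\pi/2)^s$. The same factors separate the best projection density estimators from the minimax risk.

2020 *Mathematics Subject Classification*: 62G07, 41A46, 41A15, 41A63.

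*Key words and phrases*: density estimators, local bases, box splines, widths, Hausdorff–Young inequality.

## 1. Introduction

Dziedziul [8] extended Hall's central limit theorem [10] for the integrated square error to box spline density estimators, and studied the constant in their mean square error. His estimators have the form

$$\hat f=\sum_\alpha \hat c_\alpha\varphi_\alpha ,$$

where the $\varphi_\alpha$ are shifts of a box spline. His reason for preferring them to kernel estimators is locality: only a few terms are active at any point. We call the largest number of active terms the *overlap* $Q$. This raises the question of how accurate a local estimator can be. We have two goals:

(i) To find the best approximation constant among all stable systems of overlap $Q$ in high dimension. The functions may change sign, and need not be splines or shifts of one function.

(ii) To compare the estimators based on these systems with the best of all estimators.

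In one variable locality costs little. Spline spaces realize Kolmogorov widths [14], [19], and the best generators of minimal support are known [2]. Bressan and Sande [4] compared the constants of several piecewise polynomial spaces. In several variables, the dependence of sampling efficiency on the lattice goes back to Petersen and Middleton [16]. In statistics, the accuracy of particular local estimators was computed in [20], [11] and [8], and sharp minimax bounds without a locality constraint go back to Efroimovich and Pinsker [9]. We know of no earlier optimization over all multivariate stable systems of a given overlap.

The answer is expressed by an *efficiency* $\theta\in(0,1]$. For $1<Q\le(e/2)^d$ define $u\in(0,1/2]$ and $\theta$ by

$$Q^{1/d}=(1-u)e^{2u},\qquad \theta=\frac{u}{1-u}\,e^{2-4u}. \tag{1}$$

Both right-hand sides are strictly increasing in $u$. For larger $Q$ put $\theta=1$. Note that $\theta\ge u\ge(\log Q)/d$ in (1), and that

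$$\theta\sim\frac{e^2\log Q}{d}\qquad\text{if }\log Q=o(d). \tag{2}$$

Under the assumptions of Theorem 2.1, the least squared error for smoothness $s$ is asymptotically $\theta^{-s}$ times that of trigonometric polynomials with the same number of coefficients.

EXAMPLE 1.1. The hat function has overlap $d+1$, and the tensor product of linear B-splines has overlap $2^d$. These two, and all other box splines, have efficiency at most $2\pi e/d$ (Proposition 3.1). In contrast, (1) gives $\theta\approx0.55$ for $Q=1.1^d$, $\theta\approx0.84$ for $Q=1.2^d$, and $\theta=1$ for $Q=1.36^d$.

Our lower bounds combine Beckner's inequality [1] with a counting argument in the spirit of Landau [13] and Donoho and Stark [6]. The upper bounds use scattered shifts of a kernel (compare [5]), the least squares argument of Krieg and Ullrich [12], and Maurey's sampling method [18].

Section 2 contains the main results. Section 3 treats box splines and states a theorem that turns a kernel into a local system. The remaining proofs are in Section 4.

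## 2. Main theorems

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\|\cdot\|$ be the $L^2$ norm. Fourier transforms and coefficients are taken with the kernel $e^{-2\pi i\xi\cdot x}$. Fix $s>0$. For a real function $g$ and a subspace $S\subset L^2(\mathbb T^d)$ put

$$|g|_s^2=\sum_{k\in\mathbb Z^d}|k|^{2s}|\hat g(k)|^2,\qquad \mathcal E(S)=\sup_{|g|_s\le1}\operatorname{dist}(g,S).$$

We write $P_S$ for the orthogonal projection onto $S$, and $\omega_d$ for the volume of the unit ball. Recall that $\omega_d^{2/d}\le2\pi e/d$, with asymptotic equality. Let

$$\Omega_N=(N/\omega_d)^{1/d}.$$

The Kolmogorov width $\inf_{\dim S\le N}\mathcal E(S)$ is attained by trigonometric polynomials and is asymptotic to $\Omega_N^{-s}$ as $N\to\infty$ (see [17]).

A finite system $(\varphi_\alpha)$ of nonzero real functions in $L^2(\mathbb T^d)$ has *overlap at most* $Q$ if at almost every point at most $Q$ of them are nonzero. It is *$\kappa$-stable* if for all coefficients $c_\alpha$,

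$$\sum_\alpha\|c_\alpha\varphi_\alpha\|^2\le\kappa\Big\|\sum_\alpha c_\alpha\varphi_\alpha\Big\|^2 .$$

It is a *$\kappa$-Riesz system* if in addition $\|\sum c_\alpha\varphi_\alpha\|^2\le\kappa\sum\|c_\alpha\varphi_\alpha\|^2$.

Let $\mathcal E_N(Q,\kappa)$ be the infimum of $\mathcal E(S)$ over the spans of $\kappa$-stable systems with at most $N$ elements and overlap at most $Q$. Define $\mathcal E_N^R(Q,\kappa)$ in the same way with $\kappa$-Riesz systems.

For quantities depending on $d$ and $N$ we write $a\simeq b$ if

$$\lim_{d\to\infty}\limsup_{N\to\infty}|a/b-1|=0 .$$

The same notation is used with the sample size $n$ in place of $N$.

THEOREM 2.1. *Let $Q=Q_d$ and $\kappa=\kappa_d\ge1$ satisfy*

$$\log Q/\log d\to\infty,\qquad \log\kappa=o(\log Q).$$

(i) *If $\kappa\ge4$, then*

$$\mathcal E_N(Q,\kappa)^2\simeq\theta^{-s}\,\Omega_N^{-2s}.$$

(ii) *There is a constant $C(s)$ such that if $\kappa\ge d^{C(s)}$ and $\log Q=o(d)$, then*

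$$\mathcal E_N^R(Q,\kappa)^2\simeq\Big(\frac{2\theta}{\pi}\Big)^{-s}\Omega_N^{-2s}\simeq\Big(\frac{\pi d}{2e^2\log Q}\Big)^s\Omega_N^{-2s}.$$

*The conditions $\kappa\ge4$ and $\kappa\ge d^{C(s)}$ are needed only for the upper bounds.*

We turn to estimation. Fix $L>0$, and let $\mathcal F$ be the class of probability densities on $\mathbb T^d$ with $|f|_s\le L$. The *risk* of an estimator $\hat f$, based on a sample $X_1,\dots,X_n$ from $f$, is $\sup_{f\in\mathcal F}E\|\hat f-f\|^2$. Let $\mathcal R_n$ be the infimum of the risks of all estimators. Define $\Omega^{(n)}$, $N_n$ and $\rho_n$ by

$$N_n=\omega_d(\Omega^{(n)})^d,\qquad \rho_n=N_n/n=L^2(\Omega^{(n)})^{-2s}.$$

Thus $N_n$ is the number of Fourier coefficients at which variance and squared bias balance.

The *projection estimator* of a system is $n^{-1}\sum_j\sum_i e_i(X_j)e_i$, where $(e_i)$ is an orthonormal basis of its span. It depends only on the sums $\sum_j\varphi_\alpha(X_j)$, and each observation changes at most $Q$ of them.

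THEOREM 2.2. *Assume the hypotheses of Theorem 2.1(i) or (ii). Put $\theta_*=\theta$ in the first case and $\theta_*=2\theta/\pi$ in the second. Call a nonrandom system admissible if it has overlap at most $Q$ and is, respectively, $\kappa$-stable or $\kappa$-Riesz.*

(a) *Let $A=A_d>0$. Consider all estimators, linear or not, with values in the span of an admissible system of at most $A^dN_n$ elements. The infimum of the risk over these systems and estimators is*

$$\simeq\max\{1,(A^2\theta_*)^{-s}\}\,\mathcal R_n .$$

(b) *The infimum of the risks of the projection estimators of admissible systems of all sizes is $\simeq\theta_*^{-s}\mathcal R_n$.*

REMARKS. 1. In case (i), projection estimators can be asymptotically minimax exactly when $\liminf Q^{1/d}\ge e/2$. For smaller overlap, part (a) shows that the minimax risk requires $\theta^{-d/2}e^{o(d)}N_n$ coefficients, however they are computed.

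2. The lower bound in (ii) covers all orthonormal systems of overlap at most $Q$. For $Q=e^{o(d)}$, orthonormal systems therefore cannot attain the constant in (i). We do not claim that they attain the constant in (ii).

3. Corollary 4.1 gives a lower bound in each fixed dimension, with no growth condition on $Q$.

4. We leave open the case of systems with no stability bound, and the case of Riesz systems of exponential overlap. Our optimal systems are discontinuous and come from an existence proof. We make no claim about the time needed to compute them.

## 3. Box splines and systems built from a kernel

Let $\Lambda\supset\mathbb Z^d$ be a lattice, and let $V$ be a finite family of nonzero vectors of $\Lambda$ spanning $\mathbb R^d$. The box spline $B_V$ has Fourier transform (see [3])

$$\hat B_V(\xi)=\prod_{v\in V}\frac{1-e^{-2\pi iv\cdot\xi}}{2\pi iv\cdot\xi}.$$

For $\ell\in\mathbb N$ let $S_\ell$ be spanned by the periodizations of $B_V(\ell x-\alpha)$, $\alpha\in\Lambda/\ell\mathbb Z^d$. There are $N=\ell^d/\det\Lambda$ of them. The next bound requires no stability.

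PROPOSITION 3.1. *For all $d$, $\Lambda$ and $V$,*

$$\liminf_{\ell\to\infty}\Omega_N^{2s}\,\mathcal E(S_\ell)^2\ge\Big(\frac d{2\pi e}\Big)^s .$$

*Proof.* Each $v\in V$ is an integer multiple of a primitive vector of $\Lambda$. By Hadamard's inequality one of these primitive vectors, say $v'$, has $|v'|\ge(\det\Lambda)^{1/d}$. The dual lattice lies in $\mathbb Z^d$ and contains a vector $k$ with $k\cdot v'=1$. Since $v'$ is rational, the integer solutions of $j\cdot v'=\ell$ form a coset of a fixed lattice of rank $d-1$. One of them satisfies

$$|j|\le\ell/|v'|+O(1)\le N^{1/d}+O(1).$$

For this $j$ we have $\hat B_V(j/\ell)=0$. Hence $\cos(2\pi j\cdot x)$ is orthogonal to $S_\ell$, and $\mathcal E(S_\ell)\ge|j|^{-s}$. ∎

DEFINITION 3.1. A space $S$ *resolves* $\Omega$ if

$$\operatorname{dist}(g,S)\le d^{-1}\Omega^{-s}|g|_s$$

for every real trigonometric polynomial $g$ with frequencies of length at most $\Omega$.

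Such a space also resolves every smaller number, and $\mathcal E(S)\le(1+1/d)\Omega^{-s}$.

THEOREM 3.1. *There is $C=C_0(s)$ such that the following holds for all large $d$. Let $K$ be a bounded real function on $\mathbb R^d$, vanishing for $|x|>r$, such that*

$$|\hat K(\xi)|\ge\tfrac12\ \text{ for }|\xi|\le\Omega,\qquad r\Omega\le d^2,\qquad r^d\|K\|_\infty\le e^{d^2}.$$

*Then for all large $N$ there are two systems, each with at most $N$ elements and overlap at most $d^C\|K\|_1^2$, whose spans resolve*

$$\Omega_*=\Omega\Big(\frac N{d^C\|K\|_1\|K\|_\infty}\Big)^{1/d}. \tag{3}$$

*The first is $4$-stable, and the second is a $d^C\|\hat K\|_\infty^2$-Riesz system.*

*Both are invariant under shifts by $\ell^{-1}\mathbb Z^d$, where $\ell\to\infty$ with $N$. For fixed $d$ and $K$, their elements satisfy $\|\varphi\|_\infty^2=O(N)\|\varphi\|^2$.*

## 4. Proofs

We begin with the lower bounds. Put $H(u)=u^u/(1-u)^{1-u}$. Beckner's theorem [1] states that on $\mathbb R^d$,

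$$\|\hat\psi\|_{1/u}^2\le H(u)^d\|\psi\|_{1/(1-u)}^2,\qquad 0<u\le1/2 .$$

LEMMA 4.1. *Let $(\psi_\alpha)$ be at most $N$ functions on $\mathbb R^d$ with $\|\psi_\alpha\|\le1$ and $\sum_\alpha|\{\psi_\alpha\ne0\}|\le Q$. Then for every $0<u\le1/2$,*

$$\Big\|\sum_\alpha|\hat\psi_\alpha|^2\Big\|_{1/(2u)}\le H(u)^dQ^{1-2u}N^{2u}.$$

*Proof.* By the inequalities of Beckner and Hölder, the term with index $\alpha$ has norm at most $H(u)^d|\{\psi_\alpha\ne0\}|^{1-2u}$. Add these bounds and use the concavity of $t^{1-2u}$. ∎

Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\|\chi\|^2>2/3$. Given a system with span $S$, normalize it so that $\|\varphi_\alpha\|=1$. Regard $\psi_\alpha=\chi\varphi_\alpha$ as a function on $\mathbb R^d$, and put

$$\Psi(\xi)=\sum_\alpha|\hat\psi_\alpha(\xi)|^2 .$$

If the system has at most $N$ elements and overlap at most $Q$, then Lemma 4.1 applies to $(\psi_\alpha)$.

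LEMMA 4.2. *Fix $d$ and $0<\eta<1/6$. Consider a sequence of $\kappa$-stable systems and of numbers $\Omega\to\infty$. Suppose that for each of them $\kappa\Psi$ has mean at most $\eta$ under a probability measure giving mass at least $1/2$ to $\{\Omega/2\le|\xi|\le\Omega\}$. Then there are functions $g$ with*

$$\int g=0,\qquad |g|_s=1,\qquad \|g\|_\infty\to0,\qquad \operatorname{dist}(g,S)^2\ge(1-6\eta-o(1))\Omega^{-2s}.$$

*Proof.* Choose $\xi$ in the shell with $\kappa\Psi(\xi)\le2\eta$. Let $g_\xi$ be the periodic extension of $\chi(x)\cos(2\pi\xi\cdot x)$. If $P_Sg_\xi=\sum c_\alpha\varphi_\alpha$, then stability gives

$$\|P_Sg_\xi\|^2=\sum c_\alpha\langle g_\xi,\varphi_\alpha\rangle\le\sqrt\kappa\,\|P_Sg_\xi\|\,\Psi(\xi)^{1/2}.$$

So $\|P_Sg_\xi\|^2\le2\eta$.

The Fourier coefficients of $g_\xi$ are $\frac12(\hat\chi(k-\xi)+\hat\chi(k+\xi))$, and $\hat\chi$ decreases rapidly. Hence, as $|\xi|\to\infty$,

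$$\int g_\xi\to0,\qquad \|g_\xi\|^2\to\tfrac12\|\chi\|^2>\tfrac13,\qquad |g_\xi|_s\sim|\xi|^s\|g_\xi\| .$$

Take $g=(g_\xi-\int g_\xi)/|g_\xi|_s$. ∎

COROLLARY 4.1. *For every $d$, $1<Q\le(e/2)^d$, $\kappa\ge1$ and $0<\eta<1/6$,*

$$\liminf_{N\to\infty}\Omega_N^{2s}\,\mathcal E_N(Q,\kappa)^2\ge(1-6\eta)\,(\eta/\kappa)^{s/\log Q}\,\theta^{-s}.$$

*Proof.* For $u$ given by (1), direct substitution shows that $H(u)^dQ^{1-2u}=\theta^{ud}$. By Lemma 4.1 and Hölder's inequality, the mean of $\kappa\Psi$ over the ball of radius $\Omega$ is at most $\kappa(\theta\Omega_N^2/\Omega^2)^{ud}$. Apply Lemma 4.2 with

$$\Omega^2=(\kappa/\eta)^{1/(ud)}\theta\,\Omega_N^2,$$

and use $ud\ge\log Q$. ∎

For Riesz systems $\Psi$ is also bounded at low frequencies. By analyticity this forces it to become small earlier. Let

$$\gamma_a(x)=a^{-d/2}e^{-\pi|x|^2/a},\qquad \hat\gamma_a(\xi)=e^{-\pi a|\xi|^2}.$$

Under $\gamma_a$, the variable $2\pi|x|^2/a$ is chi-square with $d$ degrees of freedom.

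LEMMA 4.3. *Assume $Q\to\infty$, $\log Q=o(d)$ and $\log\kappa=o(\log Q)$. Put $a(\zeta)=e\zeta N^{2/d}(\log Q)/d$. For every real $\zeta_0>2/\pi$ there is $c>0$ such that*

$$\int\gamma_{a(\zeta_0)}\Psi\le Q^{-c}$$

*for all large $d$, all $N$, and all $\kappa$-Riesz systems with at most $N$ elements and overlap at most $Q$.*

*Proof.* Consider the entire function

$$G(\zeta)=\sum_\alpha\iint\psi_\alpha(x)\psi_\alpha(y)e^{-\pi a(\zeta)|x-y|^2}\,dx\,dy .$$

The upper Riesz bound gives $\Psi\le\kappa$. Hence for real $\zeta>0$,

$$0\le G(\zeta)=\int\gamma_{a(\zeta)}\Psi\le\kappa. \tag{4}$$

Fix $R>\zeta_0$. For $0<\operatorname{Re}\zeta\le R$ put $u=\operatorname{Re}\zeta\,(\log Q)/d$ and $a=a(\operatorname{Re}\zeta)=euN^{2/d}$. Take absolute values in the integral defining $G$, and apply Hölder's inequality and Lemma 4.1 to the functions $|\psi_\alpha|$. Since

$$\|\gamma_a\|_{1/(1-2u)}=a^{-ud}(1-2u)^{(1/2-u)d},$$

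we obtain, uniformly in this strip,

$$|G(\zeta)|\le Qe^{-ud}\Big[\frac{(1-2u)^{1/2-u}}{(1-u)^{1-u}}\Big]^d=Qe^{-ud+O(u^2d)}=Q^{1-\operatorname{Re}\zeta+o(1)}. \tag{5}$$

Let $t=2/\pi$. On the right half-plane slit along $(0,t]$ define, with principal branches, the harmonic function

$$h(\zeta)=\operatorname{Re}\Big(t\arccos\frac t\zeta-\zeta\sqrt{1-t^2/\zeta^2}\Big).$$

Away from the origin, its boundary values are $0$ on the slit and $t\pi/2=1$ on the imaginary axis. It is bounded near $0$, and $h(\zeta)=1-\operatorname{Re}\zeta+O(1/|\zeta|)$ at infinity. Its derivative along $(t,\infty)$ is $-\sqrt{1-t^2/\zeta^2}$, so $h(\zeta_0)<0$.

The function $\log|G|/\log Q-h$ is subharmonic and bounded above in the slit strip. By (4) and (5), its upper limit is at most $O(1/R)+o(1)$ at every boundary point other than $0$ and $\infty$. The extended maximum principle gives

$$G(\zeta_0)\le Q^{h(\zeta_0)+O(1/R)+o(1)} .$$

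It remains to take $R$ large. ∎

For the construction we use two known results.

**(O)** (Oliveira [15], refining an inequality of Rudelson.) Let $Y_1,\dots,Y_M$ be i.i.d. complex random vectors with $|Y_1|\le t$ and $\|EY_1Y_1^*\|\le1$. Then, with an absolute constant $c>0$,

$$P\Big(\Big\|M^{-1}\sum_jY_jY_j^*-EY_1Y_1^*\Big\|\ge\tfrac14\Big)\le4M^2e^{-cM/t^2}.$$

The bound does not depend on the dimension of the vectors.

**(D)** (Dvoretzky, Wald and Wolfowitz [7].) Let $\pi_x$, $x\in[0,1]^d$, be a measurable family of probability distributions on a finite set. Given finitely many bounded measurable functions $F_i(x,o)$, there is a measurable choice $o(x)$ such that for all $i$,

$$\int F_i(x,o(x))\,dx=\int\sum_o\pi_x(o)F_i(x,o)\,dx .$$

*Proof of Theorem 3.1.* The statement is invariant under the dilations $K\mapsto t^dK(t\,\cdot)$. We may thus assume that $r=1/d$. Then $\Omega\le d^3$ and

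$$\tfrac12\le\|\hat K\|_\infty\le\|K\|_1\le\|K\|_\infty\le d^de^{d^2}.$$

Let $m=\lfloor s\rfloor+1$, and let $\Pi$ be the space of polynomials of degree less than $m$. Choose $\delta=d^{-C_1}$, with $C_1$ depending only on $s$, so that

$$(2^m+10)\,\delta^{1-s/m}\le d^{-1-3s}. \tag{6}$$

Put

$$b=\|K\|_1\|K\|_\infty,\qquad M=\lceil d^3\delta^{-2}b\rceil,\qquad \mu=M\|K\|_1/\|K\|_\infty,\qquad q=\lceil12\mu\rceil .$$

Then $\log M=O(d^2)$ and $d^3\le\mu\le2d^3\delta^{-2}\|K\|_1^2$.

*Step 1: choice of the centres.* For $k\in\mathbb Z^d$ let

$$\lambda_k=\min\Big\{1,\ \delta^{-1}\sup_{k+[0,1]^d}|\hat K|\Big\}.$$

The supremum of a smooth function on a unit cube is at most the sum, over $J\subset\{1,\dots,d\}$, of the $L^2$ norms of its mixed derivatives $\partial_J$ on that cube. By the theorems of Minkowski and Plancherel,

$$\Big(\sum_k\lambda_k^2\Big)^{1/2}\le\delta^{-1}(1+2\pi r)^d\|K\|\le e^{2\pi}\delta^{-1}\sqrt b .$$

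Let $z_1,\dots,z_M$ be independent and uniform in $[0,1)^d$. For $\alpha=(j,\beta)$ with $\beta\in\mathbb Z^d$ put

$$z_\alpha=z_j+\beta,\qquad K_\alpha=K(\cdot-z_\alpha),\qquad p_\alpha=|K_\alpha|/\|K\|_\infty .$$

With positive probability the following three properties hold together.

(P1) The matrix $T=(M^{-1/2}\lambda_ke^{-2\pi ik\cdot z_j})_{k,j}$ satisfies $\|TT^*-\operatorname{diag}(\lambda_k^2)\|\le1/2$.

(P2) The periodic set $Z=\{x:\sum_\alpha p_\alpha(x)>q/2\}$ has measure at most $8\cdot2^{-d^3}$ in a unit cube.

(P3) At most $60M$ of the balls of radius $r$ about the $z_\alpha$ meet $[0,1]^d$.

Indeed, (P1) has probability tending to $1$ as $d\to\infty$. This follows from (O) applied to a large finite set of indices $k$; the other rows of $T$ have arbitrarily small Hilbert–Schmidt norm. For fixed $x$, the sum in (P2) consists of $M$ independent variables in $[0,1]$ and has mean $\mu$. By Chernoff's bound it exceeds $6\mu$ with probability at most $2^{-6\mu}$. The expected number in (P3) is at most $(1+2/d)^dM\le e^2M$. By Markov's inequality, each of (P2) and (P3) has probability at least $7/8$.

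We fix such centres. Until the end of the proof we work on $\mathbb R^d/\ell\mathbb Z^d$, with $\ell$ a large integer and $\beta$ taken modulo $\ell$.

*Step 2: approximation by shifts of $K$.* The frequencies are now $\xi=k+\eta$ with $k\in\mathbb Z^d$ and $\eta\in\ell^{-1}\{0,\dots,\ell-1\}^d$. In the orthonormal basis of exponentials, $\sum c_\alpha K_\alpha$ has coefficients $\hat K(\xi)\tilde c(\xi)$, where

$$\tilde c(k+\eta)=\sum_jc_j(\eta)e^{-2\pi ik\cdot z_j},\qquad c_j(\eta)=\ell^{-d/2}\sum_\beta c_{j,\beta}\,e^{-2\pi i\eta\cdot(z_j+\beta)}.$$

The map $c\mapsto(c_j(\eta))$ is unitary. Applying (P1) for each $\eta$, we get

$$\sum_\xi\lambda_k^2|\tilde c(\xi)|^2\le\tfrac32M|c|^2,\qquad\text{and hence}\qquad \Big\|\sum c_\alpha K_\alpha\Big\|^2\le\tfrac32\|\hat K\|_\infty^2M|c|^2. \tag{7}$$

Moreover, the rows of $T$ with $\lambda_k=1$ form a matrix $T_0$ with $T_0T_0^*\ge1/2$. So arbitrary values $y=(y_\xi)$ can be prescribed for $\tilde c$ at the frequencies with $\lambda_k=1$, with $M|c|^2\le2|y|^2$. These frequencies include all $|\xi|\le\Omega$.

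Let $g$ be real, with frequencies in $|\xi|\le\Omega$ and coefficients $\hat g(\xi)$ in the same basis. Prescribe $y=\hat g/\hat K$ on this ball and $y=0$ at the other frequencies with $\lambda_k=1$. At the remaining frequencies $|\hat K(\xi)|\le\delta\lambda_k$. By (7),

$$M|c|^2\le8\|g\|^2,\qquad \Big\|g-\sum c_\alpha K_\alpha\Big\|^2\le12\delta^2\|g\|^2. \tag{8}$$

Taking real parts, we may assume that $c$ is real.

Put $K'_\alpha=K_\alpha1_{Z^c}$. At most $M$ of the $K_\alpha$ are nonzero at any point. By the Cauchy–Schwarz inequality and (P2), for large $d$ and all $c$,

$$\Big\|\sum c_\alpha(K_\alpha-K'_\alpha)\Big\|^2\le\delta^2M|c|^2,\qquad \|K'_\alpha\|_1\ge\tfrac12\|K\|_1 . \tag{9}$$

*Step 3: reducing the overlap.* At a point $x\notin Z$ make $q$ independent draws. Each draw gives the index $\alpha$ with probability $p_\alpha(x)/q$, and gives no index with the remaining probability. Let $n_\alpha(x)$ be the number of times $\alpha$ is drawn, with $n_\alpha=0$ on $Z$. Put

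$$\varphi_\alpha(x)=\|K\|_\infty\,n_\alpha(x)\operatorname{sign}K'_\alpha(x).$$

At most $q$ of these numbers are nonzero, and the mean of $\varphi_\alpha(x)$ is $K'_\alpha(x)$. For $x\notin Z$,

$$\operatorname{Var}\sum c_\alpha\varphi_\alpha(x)=\|K\|_\infty^2\Big[\sum c_\alpha^2p_\alpha-\frac1q\Big(\sum c_\alpha p_\alpha\operatorname{sign}K_\alpha\Big)^2\Big].$$

Since $\sum p_\alpha\le q/2$, the subtracted term is at most half of the first.

Now use (D) to make the draws deterministic on one unit cube, and repeat them periodically. We preserve the integrals of the products of $\varphi_\alpha-K'_\alpha$ with each $\varphi_{\alpha'}-K'_{\alpha'}$, with each $K'_{\alpha'}$, and with a basis of $\Pi$.

For a cube $I$ of the integer grid let $b_{\alpha,I}=\|K\|_\infty\int_I|K'_\alpha|$, and let $\|\cdot\|_I$ be the norm of $L^2(I)$. For all real $c$ and $p\in\Pi$ we obtain

$$\Big\|\sum c_\alpha\varphi_\alpha+p\Big\|_I^2=\Big\|\sum c_\alpha K'_\alpha+p\Big\|_I^2+\Big\|\sum c_\alpha(\varphi_\alpha-K'_\alpha)\Big\|_I^2, \tag{10}$$

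$$\frac12\sum c_\alpha^2b_{\alpha,I}\le\Big\|\sum c_\alpha(\varphi_\alpha-K'_\alpha)\Big\|_I^2\le\sum c_\alpha^2b_{\alpha,I}. \tag{11}$$

Together with (9), these give

$$\tfrac12b_{\alpha,I}\le\|\varphi_\alpha\|_I^2\le2b_{\alpha,I},\qquad \tfrac12b\le\sum_Ib_{\alpha,I}\le b\le\delta^2M. \tag{12}$$

*Step 4: resolution.* Let $S$ be any space containing the $\varphi_\alpha$ and all $p1_I$ with $p\in\Pi$. By (8), (9), (11) and (12),

$$\operatorname{dist}(g,S)\le(\sqrt{12}+2\sqrt8)\,\delta\|g\|\le10\delta\|g\|$$

whenever $g$ has frequencies in $|\xi|\le\Omega$. Split such a $g$ as $g_0+g_1$, where $g_0$ contains the frequencies with $|\xi|\le\delta^{1/m}$. Then $\|g_1\|\le\delta^{-s/m}|g|_s$.

The Poincaré inequality on a unit cube has constant $1/\pi$. Applying it $m$ times on each $I$ gives

$$\operatorname{dist}(g_0,S)\le\pi^{-m}\|\nabla^mg_0\|=2^m|g_0|_m\le2^m\delta^{1-s/m}|g|_s .$$

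By (6) and $\Omega\le d^3$, the space $S$ resolves $\Omega$.

*Step 5: the two systems.* For the first system take, on each cube $I$, the nonzero functions $\varphi_\alpha1_I$. Add an orthonormal basis of the orthogonal complement of their span in the sum of that span and $\Pi1_I$. By (10)–(12),

$$\sum c_\alpha^2\|\varphi_\alpha\|_I^2\le4\Big\|\sum c_\alpha\varphi_\alpha\Big\|_I^2 ,$$

so this system is $4$-stable.

For the second system take the $\varphi_\alpha$ themselves and an orthonormal basis of each $\Pi1_I$. Let $p$ be piecewise in $\Pi$, and put $D=4\|\hat K\|_\infty^2M/b$. By (7) and (9)–(12),

$$\tfrac14b\le\|\varphi_\alpha\|^2\le2b,\qquad \Big\|\sum c_\alpha\varphi_\alpha\Big\|^2\le Db|c|^2,\qquad \Big\|\sum c_\alpha\varphi_\alpha+p\Big\|^2\ge\tfrac14b|c|^2 .$$

The last two inequalities give $\|p\|^2\le(2+8D)\|\sum c_\alpha\varphi_\alpha+p\|^2$. It follows that both Riesz inequalities hold with constant $10+8D$. Note that $D\le8d^3\delta^{-2}\|\hat K\|_\infty^2$.

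Both systems have overlap at most $q+\dim\Pi$, and at most $60M+\dim\Pi$ elements per cube. For a suitable $C=C_0(s)$ these numbers are at most $d^C\|K\|_1^2$ and $d^Cb/2$, and $10+8D\le d^C\|\hat K\|_\infty^2$.

Finally take $\ell=\lceil(N/(d^Cb))^{1/d}\rceil$ and rescale to $\mathbb T^d$. For large $N$ the systems have at most $N$ elements, and their spans resolve $\ell\Omega\ge\Omega_*$. Before rescaling, their elements are integer shifts of finitely many bounded functions not depending on $\ell$. This gives the last assertion. ∎

We apply Theorem 3.1 to two kernels. The first is a multiple of the indicator of a ball.

LEMMA 4.4. *If $\log Q/\log d\to\infty$, then for large $d$ and $N$ there are $4$-stable systems, with at most $N$ elements and overlap at most $Q$, whose spans resolve a number $\Omega_*$ with $\Omega_*^2\simeq\theta\,\Omega_N^2$.*

*Proof.* Let $\nu=d/2$, and let $B$ be the unit ball. The Fourier transform of $1_B/\omega_d$ is $j(2\pi|\xi|)$, where $j$ is the normalized Bessel function:

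$$j''+\frac{2\nu+1}{x}j'+j=0,\qquad j(0)=1,\quad j'(0)=0 .$$

For $0\le z\le1$ put

$$I(z)=1-\sqrt{1-z^2}+\log\frac{1+\sqrt{1-z^2}}2,\qquad I'(z)=\frac z{1+\sqrt{1-z^2}} .$$

We claim that $j(x)\ge e^{-\nu I(x/\nu)}$ on $[0,\nu]$. The function $y=-j'/j$ satisfies $y'=1+y^2-(2\nu+1)y/x$. The increasing function $Y(x)=I'(x/\nu)$ satisfies $1+Y^2=2\nu Y/x$. Near zero $y<Y$, since $y\sim x/(2\nu+2)$ and $Y\sim x/(2\nu)$. At a first point of equality we would have $y'=-Y/x<0$, which is impossible. So $y<Y$ as long as $j>0$ and $x<\nu$, and integration proves the claim.

Let $C$ be as in Theorem 3.1. Define $t$, $u'\in(0,1/2)$ and $z$ by

$$t=\min\Big\{\frac{\log Q}d,\log\frac e2\Big\}-\frac{C\log d}d=2u'+\log(1-u'),\qquad z=2\sqrt{u'(1-u')} .$$

Then $I(z)=t$. Take

$$K=e^{dt/2}\,1_B/\omega_d,\qquad r=1,\qquad \Omega=zd/(4\pi).$$

By the claim, $\hat K\ge1$ for $|\xi|\le\Omega$. The other two hypotheses of Theorem 3.1 hold for large $d$, and $d^C\|K\|_1^2\le Q$. By (3),

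$$\frac{\Omega_*^2}{\Omega_N^2}=d^{-2C/d}\omega_d^{4/d}\,\Omega^2e^{-2t}\sim\frac{e^2z^2}4e^{-2t}=\frac{u'}{1-u'}e^{2-4u'} .$$

As a function of $t$, the last expression divided by $t$ extends to a positive continuous function on $[0,\log(e/2)]$. Since $(\log d)/d=o(t)$, the last expression is asymptotic to $\theta$. ∎

The Fourier transform of this kernel is very large near the origin. For Riesz systems we use instead a signed mixture of Gaussians whose transform is nearly flat. The mixture is modelled on the integral representation of the Macdonald function of imaginary order.

LEMMA 4.5. *Let $\log Q/\log d\to\infty$ and $\log Q=o(d)$. Then for large $d$ and $N$ there are $d^{C_0(s)+2}$-Riesz systems, with at most $N$ elements and overlap at most $Q$, whose spans resolve a number $\Omega_*$ with $\Omega_*^2\simeq(2\theta/\pi)\,\Omega_N^2$.*

*Proof.* Fix $0<\varepsilon<1$ and put $\tau=\log Q/(\pi+7\varepsilon)$. For $x\ge0$ let

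$$F(x)=\frac1{2\pi i}\int_{\mathbb R-i\pi/2}\exp\big(i\tau w-ix\sinh w-\varepsilon\tau w^2\big)\frac{dw}w .$$

In the strip $-\pi/2\le\operatorname{Im}w\le0$ we have $|e^{-ix\sinh w}|\le1$, so the contour can be moved within it. Moving it to $\operatorname{Im}w=-1/\tau$ gives $\sup_x|F(x)|=O_\varepsilon(\sqrt\tau)$. Moving it to the real axis, indented below $0$, gives

$$F(x)=\frac12+\frac1\pi\int_0^\infty\sin(\tau w-x\sinh w)\,e^{-\varepsilon\tau w^2}\frac{dw}w .$$

In particular $F$ is real. For $x\le\tau$, replacing $\sinh w$ by $w$ changes the integral by at most $\tau\int_0^\infty w^2e^{w-\varepsilon\tau w^2}dw=O_\varepsilon(\tau^{-1/2})$. Hence

$$F(x)=\frac12+\frac12\operatorname{erf}\Big(\frac{\tau-x}{2\sqrt{\varepsilon\tau}}\Big)+o(1)\to1\qquad\text{uniformly for }0\le x\le(1-\varepsilon)\tau .$$

On the original contour $w=v-i\pi/2$ we have $i\sinh w=\cosh v$. Taking real parts, we get a real function $W$ with

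$$F(x)=\int_{\mathbb R}W(v)e^{-x\cosh v}\,dv,\qquad |W(v)|\le e^{(\pi/2+3\varepsilon)\tau-\varepsilon\tau v^2}.$$

For large $d$ this gives $d^C\|W\|_1^2\le Q$, where $C=C_0(s)$.

The function $K_0=\int W(v)\gamma_{\cosh v}\,dv$ has Fourier transform $F(\pi|\xi|^2)$. Let $K$ be equal to $K_0$ on the shell

$$(1-\varepsilon)\frac d{2\pi}\le|x|^2\le d^2,$$

and to zero elsewhere. For $1\le a\le d$, the mass of $\gamma_a$ outside this shell is at most $e^{-c(\varepsilon)d}$, while $\|W\|_1=e^{o(d)}$. If $\cosh v>d$ then $|v|>\log d$, and the integral of $|W|$ over such $v$ tends to zero. Therefore $\|K-K_0\|_1\to0$. For large $d$ we conclude that $\|\hat K\|_\infty\le d$, and that

$$\hat K(\xi)\ge\tfrac12\qquad\text{for }|\xi|^2\le\Omega^2:=(1-\varepsilon)\tau/\pi .$$

Since $\sup_a\gamma_a(x)=(2\pi e|x|^2/d)^{-d/2}$, we also have

$$\|K\|_1\le\|W\|_1,\qquad \|K\|_\infty\le\|W\|_1\,(e(1-\varepsilon))^{-d/2}.$$

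Theorem 3.1 applies with $r=d$. By (3) and (2),

$$\frac{\Omega_*^2}{\Omega_N^2}\ge Q^{-2/d}e(1-\varepsilon)\,\omega_d^{2/d}\,\Omega^2\sim\frac{2(1-\varepsilon)^2}{\pi+7\varepsilon}\,\theta .$$

Let $\varepsilon\to0$ sufficiently slowly as $d\to\infty$, and decrease $\Omega_*$ if necessary. ∎

*Proof of Theorem 2.1.* The upper bounds follow from Lemmas 4.4 and 4.5, with $C(s)=C_0(s)+2$.

For the lower bound in (i) with $Q\le(e/2)^d$, use Corollary 4.1, letting $d\to\infty$ and then $\eta\to0$. If $Q>(e/2)^d$, replace the system by an orthonormal basis of its span. Then $\int\Psi\le N$ by Plancherel's theorem, and Lemma 4.2 applies with $\kappa=1$ and $\Omega=\eta^{-1/d}\Omega_N$.

For (ii), fix $\zeta_0>2/\pi$, $0<\varepsilon<1$ and $0<\eta<1/6$. Put

$$\Omega^2=(1+\varepsilon)\frac{a(\zeta_0)d}{2\pi}\simeq(1+\varepsilon)\zeta_0\,\theta\,\Omega_N^2 .$$

For large $d$, the measure $\gamma_{a(\zeta_0)}$ gives mass at least $1/2$ to $\{\Omega/2\le|\xi|\le\Omega\}$. By Lemma 4.3, the mean of $\kappa\Psi$ under it is at most $\kappa Q^{-c}\le\eta$. Apply Lemma 4.2, and let $\eta,\varepsilon\to0$ and $\zeta_0\to2/\pi$. ∎

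*Proof of Theorem 2.2.* Put $\varepsilon=d^{-1/2}$. Let $\tilde f_\Omega$ be the empirical Fourier series truncated to $|k|\le\Omega$. Its squared bias is at most $L^2\Omega^{-2s}$, and each coefficient has variance at most $1/n$. For $\Omega\le(1-\varepsilon)\Omega^{(n)}$ its integrated variance is thus at most $((1-\varepsilon)^d+o(1))\rho_n$.

We first show that $\mathcal R_n\simeq\rho_n$. The upper bound follows by taking $\Omega=(1-\varepsilon)\Omega^{(n)}$. For the lower bound we use Assouad's method. Let $e_1,\dots,e_J$ be the nonconstant elements of the real trigonometric basis with $|k|\le(1+\varepsilon)\Omega^{(n)}$. Put

$$a^2=(1+\varepsilon)^{-2s}\rho_n/J,\qquad f_\sigma=1+a\sum_i\sigma_ie_i,\qquad \sigma\in\{\pm1\}^J .$$

Then $|f_\sigma|_s\le L$ and $na^2\to(1+\varepsilon)^{-d-2s}$. The number $Ja^2$ decreases as a power of $n$, and the gradient of $f_\sigma$ is bounded by a power of $n$. Hoeffding's inequality on a grid of polynomial size therefore shows that $f_\sigma\ge1/2$ for all but a fraction $o(1)$ of the $\sigma$.

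Suppose two such densities differ only in the sign $\sigma_i$. Their chi-square divergence is at most $8a^2$, so the total variation distance between the laws of the samples is at most $2a\sqrt n$. Any estimate of the $i$th coefficient then has average square error at least $a^2(1-2a\sqrt n)$ on this pair. Summing over $i$ and averaging over $\sigma$ gives

$$\mathcal R_n\ge(1-o(1))(1-2a\sqrt n)Ja^2\simeq\rho_n .$$

(a) Every risk is at least $\mathcal R_n$. All lower bounds in Theorem 2.1 were obtained from the functions $g$ of Lemma 4.2. For large $N$ both $1+Lg$ and $1-Lg$ belong to $\mathcal F$, and one of them is at distance at least $L\operatorname{dist}(g,S)$ from $S$. For $N=\lfloor A^dN_n\rfloor$ we have $\Omega_N\sim A\Omega^{(n)}$. So every $S$-valued estimator has risk at least a quantity $\simeq(A^2\theta_*)^{-s}\rho_n$.

Conversely, take $S$ and $\Omega_*$ from Lemma 4.4 or 4.5, and use the estimator $P_S\tilde f_\Omega$ with

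$$\Omega=\min\{\Omega_*,(1-\varepsilon)\Omega^{(n)}\}.$$

Since $S$ resolves $\Omega$, the bias has norm at most $(1+1/d)L\Omega^{-s}$. The projection does not increase the variance. This gives the matching upper bound.

(b) If a system has $N$ elements, its projection estimator has integrated variance at least $(N-1)/n$ at $f=1$. For large $d$ we have $\theta_*\ge1/d$, so $(1+\varepsilon)^d\theta_*^s\to\infty$. Thus systems with $N>(1+\varepsilon)^dN_n$ satisfy the required lower bound. For the other systems apply (a) with $A=1+\varepsilon$.

For the upper bound take the system of Lemma 4.4 or 4.5 with $N=\lfloor(1-\varepsilon)^dN_n\rfloor$. The squared bias is at most

$$(1+1/d)^2L^2\Omega_*^{-2s}\simeq\theta_*^{-s}\rho_n .$$

The variance is at most $n^{-1}\int f\Delta$, where $\Delta=\sum_ie_i^2$ for an orthonormal basis $(e_i)$ of $S$. By stability and the last assertion of Theorem 3.1,

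$$\Delta\le\kappa\sum_\alpha\varphi_\alpha^2/\|\varphi_\alpha\|^2=O(N)$$

for fixed $d$. Also $\Delta$ is $\ell^{-1}\mathbb Z^d$-periodic and $\int\Delta\le N$. Its nonzero frequencies have length at least $\ell$. Hence, uniformly in $f\in\mathcal F$,

$$\int f\Delta\le N+L\ell^{-s}\|\Delta\|=(1+o(1))N .$$

The variance is therefore at most $((1-\varepsilon)^d+o(1))\rho_n$, which is negligible as $d\to\infty$. ∎
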